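# The Price of Classification in Sequential Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier-based sequential test replaces each observation by a label and uses the labels alone to decide which of $L+1$ distributions generates the stream. We determine, up to absolute constants, how much this can delay the decision when the classifier is chosen as well as possible.

Suppose the classifier has $K$ labels and the pairwise squared Hellinger distances are at least $2^{-\ell}$. For testing a null against $L$ alternatives with any $K\ge L+1$, the worst-case slowdown relative to the best test on raw data is $\Theta(1+L/\log(1+K/\ell))$. For arbitrary distributions on an arbitrary alphabet, one classifier attains this bound against all alternatives simultaneously. With $K\le L$ labels, the slowdown can be exponential in $\ell$. For identifying the true distribution with $K\ge 2(L+1)$ labels, the slowdown is $\Theta(1+L\log\ell/\log K+L\ell/K)$. We also determine the best margin that can be guaranteed in the separability condition of Hsu and Shekhar.

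## 1 Introduction

Sequential tests in the tradition of Wald [2] accumulate likelihood ratios. When the hypotheses are described only by offline data, it is natural to train a classifier and accumulate its outputs instead. Hsu and Shekhar [1] developed this approach for a null $P_0$ and alternatives $P_1,\dots,P_L$. They assume a *separable* classifier with $L+1$ labels, meaning that label $\theta$ is the most likely output under $P_\theta$, and they bound the stopping time in terms of its margin.

That analysis takes the classifier as given, so it does not say how good the approach can be. A single classifier must serve every alternative at once, and the evidence for different alternatives may lie on overlapping events of very different probabilities. We ask how much evidence the best classifier retains, and whether a separable classifier with a useful margin exists.

For two distributions, the first question is settled. Building on Bhatt et al. [4], Pensia, Jog and Loh [3] showed that $K$ labels lose a factor $\Theta(1+\ell/K)$ of the squared Hellinger distance in the worst case. For several distributions, they apply this result to each pair in turn. This costs a further factor $L^2$ and requires a quantizer that changes over time. They also show that, for fixed $K$, a loss nearly linear in $L$ can be necessary. Table 1 compares these bounds with ours.

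| Problem | Classifier | Upper bound on the loss | Lower bound |
|---|---|---|---|
| Two distributions [3] | fixed | $1+\ell/K$ | matching |
| Identification [3] | time-varying | $L^2(1+\ell/K)$ | $\tilde\Omega(L)$ for fixed $K$ |
| Detection (this paper) | fixed, $K\ge L+1$ | $1+L/\log(1+K/\ell)$ | matching |
| Identification (this paper) | fixed, $K\ge2(L+1)$ | $1+L\log\ell/\log K+L\ell/K$ | matching |

*Table 1: Worst-case loss from keeping one of $K$ labels per observation, up to constants.*

Other related work addresses different questions. Decentralized detection [5, 6] describes optimal quantizers and procedures for a given tuple. Locally private hypothesis selection [7, 8] gives guarantees in total variation, which can understate the available evidence quadratically. Gerber, Han and Polyanskiy [9] prove near-minimax optimality of binary classifier tests over particular nonparametric classes. To our knowledge, no sharp bound on the Hellinger loss was known for general $L$.

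Our upper bounds rest on two observations. First, Foster's identity for electrical networks [10] shows that a quantizer designed for one well-chosen pair captures a $1/L$ share of the evidence for *all* pairs. Repeating this step down a decision tree gives a good random classifier. Second, maximizing a product of two determinants turns the random classifier into a fixed one with the same number of labels. The latter argument borrows from barrier methods for spectral sparsification [12] and exchange arguments for optimal design [13]. The tree analysis is in the spirit of Kearns and Mansour [11]. Our converses use the superadditivity of information familiar from distributed estimation [14].

**Organization.** Section 2 defines the price of classification. Section 3 states the main results, and Section 4 treats offline training, mismatch and mixtures of classifiers. Section 5 lists open problems. The main proofs are in the appendices.

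## 2 Problem Formulation

Let $\mathcal L=\{0,\dots,L\}$ and $M=L+1$. Let $\mathbf P=(P_0,\dots,P_L)$ be distributions on a measurable space $\mathcal X$. The stream $X_1,X_2,\dots$ is i.i.d. from $P_\theta$ for an unknown $\theta\in\mathcal L$. We consider two tasks at level $\alpha$.

- **Detection**, the task of [1], asks for a stopping time with $\mathbb P_0(\tau<\infty)\le\alpha$ and $\mathbb P_\theta(\tau<\infty)=1$ for $\theta\ge1$. Its relevant pairs are $\mathcal E_{\rm det}=\{\{0,\theta\}:\theta\ge1\}$.
- **Identification** asks for an almost surely finite $\tau$ and a decision $\hat\theta$ with $\mathbb P_\theta(\hat\theta\ne\theta)\le\alpha$ for every $\theta$. Its set $\mathcal E_{\rm id}$ of relevant pairs contains all pairs.

A *classifier* is a Markov kernel $g(y\mid x)$ from $\mathcal X$ to a set of $K$ labels. Write $\mathbf p_\theta$ for the law of its output under $P_\theta$. A classifier-based test sees only these outputs. If the $P_\theta$ are nonatomic, the same laws $\mathbf p_\theta$ can be produced by a deterministic classifier [16].

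For finite measures, let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For $e=\{\theta,m\}$, abbreviate
$$H^2(e)=H^2(P_\theta,P_m),\qquad H_g^2(e)=H^2(\mathbf p_\theta,\mathbf p_m).$$
Let $h_\theta$ be the minimum of $H(e)$ over relevant pairs containing $\theta$. If $h_\theta\le1$, any level-$\alpha$ test that stops by time $t$ with $\mathbb P_\theta$-probability at least $1-\alpha$ must have
$$t\ge\frac{\log(1/(6\alpha))}{2h_\theta^2}. \tag{1}$$
This holds even if the test knows $\mathbf P$ and sees the raw data (Fact A.2). For a classifier-based test, it holds with $H_g$ in place of $H$. The stopping rule in Section 3.2 matches this dependence, so $H^2/H_g^2$ measures the slowdown caused by $g$.

Let $\mathcal P_\ell$ consist of all tuples, on all alphabets, with $H^2(P_\theta,P_m)\ge2^{-\ell}$ for $\theta\ne m$. For $\star\in\{\mathrm{det},\mathrm{id}\}$, the **price of classification** is
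$$R_\star(L,K,\ell)=\sup_{\mathbf P\in\mathcal P_\ell}\ \inf_g\ \max_{e\in\mathcal E_\star}\frac{H^2(e)}{H_g^2(e)}.$$

Throughout, $\ell\ge16$ is an integer and logarithms are natural unless marked. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

## 3 Main Results

### 3.1 The price of classification

Define
$$\rho_{\rm det}(L,K,\ell)=1+\frac{L}{\log(1+K/\ell)},\qquad
\rho_{\rm id}(L,K,\ell)=1+\frac{L\log\ell}{\log K}+\frac{L\ell}{K}.$$

**Theorem 3.1.** *For every $L\ge1$ and $\ell\ge16$:*

*(a) If $K\ge L+1$, then $R_{\rm det}\asymp\rho_{\rm det}$.*

*(b) If $K\ge2(L+1)$, then $R_{\rm id}\asymp\rho_{\rm id}$.*

*(c) If $K\le L$, then $R_{\rm id}\ge R_{\rm det}\ge c\,2^{\ell/(2L)}/L$.*

The upper bounds are proved in Appendix B and the lower bounds in Appendix C. We note three consequences.

1. **The label set of [1] lies exactly at a threshold.** For fixed $L$, the detection loss is logarithmic in the inverse Hellinger distance with $L+1$ labels. With one label fewer, it is at least polynomial.
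2. **The costs of many classes and of weak signals do not multiply.** At $K=L+1$, the detection price has order $L/\log L$ when $\ell\le\sqrt L$, and order $\ell$ when $\ell\ge L$. In the second regime, $L$ alternatives cost no more than one.
3. **Identification can be strictly more expensive.** When $\ell^2\le K\le e^L$, the two prices differ by a factor of order $\log\ell$.

### 3.2 The stopping rule

We use the bounded statistic familiar from Hellinger-robust testing [20]. For labels $Y_1,Y_2,\dots$, with $0/0=0$, set
$$W_t^{\theta m}=\exp\left(\frac1{10}\sum_{s=1}^t\frac{\mathbf p_\theta[Y_s]-\mathbf p_m[Y_s]}{\mathbf p_\theta[Y_s]+\mathbf p_m[Y_s]}\right). \tag{2}$$
For detection, stop once $W_t^{\theta0}\ge L/\alpha$ for some $\theta\ge1$. For identification, stop and output $\theta$ once $W_t^{\theta m}\ge L/\alpha$ for all $m\ne\theta$.

**Corollary 3.2.** *Let $K$ be as in Theorem 3.1(a) or (b), and let $\mathbf P\in\mathcal P_\ell$. There is a classifier, independent of $\alpha$ and $\theta$, for which this rule has level $\alpha$ and*
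$$\mathbb P_\theta(\tau>t)\le\frac{L^2}{\alpha}\exp\left(-\frac{c\,t\,h_\theta^2}{\rho_\star}\right)$$
*for all $t$ and all $\theta$ (with $\theta\ge1$ for detection). In particular, both $\mathbb E_\theta\tau$ and the $(1-\alpha)$-quantile of $\tau$ are $O(\rho_\star\log(eL/\alpha)/h_\theta^2)$.*

The proof is in Appendix D. For small $\alpha$, this is within a factor $O(\rho_\star)$ of (1), for every tuple and every true class with $h_\theta\le1$.

**Remark 3.3 (Expected stopping time).** In the lower bounds for (a) and (b), the critical pairs have likelihood ratios in $[1/3,3]$. Their relative entropies are therefore comparable to their squared Hellinger distances, both before and after classification. By Wald's lower bound, the same slowdowns are unavoidable for expected stopping times as $\alpha\to0$.

### 3.3 Role of the separability condition

Theorem 3.1 does not require separability. To examine that condition, take the label set to be $\mathcal L$ and define the best margin
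$$\Delta^*(\mathbf P)=\sup_g\min_{\theta\ne m}\big(\mathbf p_\theta[\theta]-\mathbf p_\theta[m]\big).$$
A separable classifier is a strongly envy-free division of $\mathcal X$ among agents with valuations $P_\theta$. Such divisions are known to exist for distinct nonatomic measures [15]. The next result gives the sharp quantitative statement.

**Theorem 3.4.** *Let $0<\epsilon\le1/8$. With the infimum taken over tuples whose pairwise total variation distances are at least $\epsilon$,*
$$\frac{\epsilon}{2M}\max\Big\{\epsilon,\frac1M\Big\}\le\inf_{\mathbf P}\Delta^*(\mathbf P)\le\frac{72\,\epsilon}{M}\max\Big\{\epsilon,\frac1M\Big\}.$$

The proof is in Appendix E. Thus separability is automatic for an unrestricted classifier family. However, the factor $(\Delta^*)^{-2}$ in the training-size bound of [1] can be of order $L^4/\epsilon^2$.

**Remark 3.5 (Separability can be costly).** Take $P_0=\mathrm{Bernoulli}(u)$ and $P_1=\mathrm{Bernoulli}(2u)$ for small $u$, so that $H^2\asymp u$. Separability forces $\mathbf p_0[1]<1/2<\mathbf p_1[1]\le\mathbf p_0[1]+u$, and hence $H_g^2=O(u^2)$. Every separable classifier therefore loses a factor $\Omega(1/u)$, although the identity map loses nothing.

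## 4 Extensions

### 4.1 Offline training and mismatch

The next result applies to a finite alphabet, such as the joint output of a fixed collection of pretrained models. Let $h=\min_{\theta\ne m}H(P_\theta,P_m)$.

**Proposition 4.1.** *In the setting of Corollary 3.2, suppose $|\mathcal X|=d$ and each class has*
$$N\ge C\rho_\star\,\frac{d+\log(M/\delta)}{h^2}$$
*offline samples. Construct the classifier and (2) from the empirical distributions. With probability at least $1-\delta$ over the offline data, the conclusions of Corollary 3.2 hold conditionally on those data, for every $\alpha$. They remain true if, under class $\theta$, the conditional law of each $X_t$ given the past is only within Hellinger distance $ch/\sqrt{\rho_\star}$ of $P_\theta$.*

The proof is in Appendix D.

### 4.2 Mixtures of classifiers

Suppose a fresh classifier is drawn for each observation from a fixed distribution, and the tester knows which one was drawn. Then $H_g^2$ is replaced by its average over $g$.

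**Proposition 4.2.** *For such mixtures, the prices have order $\rho_{\rm det}$ and $\rho_{\rm id}$ for every $K\ge2$.*

*Proof.* The upper bounds follow from Lemma B.2 and the finite-alphabet reduction in Appendix B. The lower bounds follow by averaging (7) and (10) over $g$. ∎

This replaces the factor $L^2(1+\ell/K)$ of [3] by the optimal one. It also shows that, in the ranges of Theorem 3.1(a) and (b), mixing classifiers in this way improves the worst-case price by at most a constant.

## 5 Conclusion and Future Work

We have determined the price of classifier-based detection for every $K\ge L+1$, and that of identification for every $K\ge2(L+1)$. The identification price for $L+1\le K<2(L+1)$ remains open. Our classifier is defined by an optimization problem, and we make no claim about computing it efficiently. It would also be useful to find the optimal offline sample size, and to compare with the relative-entropy benchmark when likelihood ratios are unbounded.

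## References

[1] C.-Y. Hsu and S. Shekhar. Classifier-based nonparametric sequential hypothesis testing. arXiv:2603.20135, 2026.

[2] A. Wald. Sequential tests of statistical hypotheses. *Ann. Math. Statist.*, 1945.

[3] A. Pensia, V. Jog and P.-L. Loh. Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. *IEEE Trans. Inf. Theory*, 2024.

[4] A. Bhatt, B. Nazer, O. Ordentlich and Y. Polyanskiy. Information-distilling quantizers. *IEEE Trans. Inf. Theory*, 2021.

[5] J. N. Tsitsiklis. Decentralized detection by a large number of sensors. *Math. Control Signals Systems*, 1988.

[6] Y. Wang and Y. Mei. Asymptotic optimality theory for decentralized sequential multihypothesis testing problems. *IEEE Trans. Inf. Theory*, 2011.

[7] S. Gopi, G. Kamath, J. Kulkarni, A. Nikolov, Z. S. Wu and H. Zhang. Locally private hypothesis selection. *COLT*, 2020.

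[8] G. Kamath, A. F. Pour, M. Regehr and D. P. Woodruff. Query-efficient locally private hypothesis selection via the Scheffé graph. *NeurIPS*, 2025.

[9] P. R. Gerber, Y. Han and Y. Polyanskiy. Minimax optimal testing by classification. arXiv:2306.11085, 2023.

[10] R. M. Foster. The average impedance of an electrical network. *Reissner Anniversary Volume*, 1949.

[11] M. Kearns and Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. *J. Comput. System Sci.*, 1999.

[12] J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

[13] V. Madan, M. Singh, U. Tantipongpipat and W. Xie. Combinatorial algorithms for optimal design. *COLT*, 2019.

[14] M. Braverman, A. Garg, T. Ma, H. L. Nguyen and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

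[15] J. B. Barbanel. *The Geometry of Efficient Fair Division*. Cambridge University Press, 2005.

[16] A. Dvoretzky, A. Wald and J. Wolfowitz. Relations among certain ranges of vector measures. *Pacific J. Math.*, 1951.

[17] C. L. Canonne. A short note on learning discrete distributions. arXiv:2002.11457, 2020.

[18] L. J. Savage. Elicitation of personal probabilities and expectations. *J. Amer. Statist. Assoc.*, 1971.

[19] J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[20] A. T. Suresh. Robust hypothesis testing and distribution estimation in Hellinger distance. *AISTATS*, 2021.

## A Additional Background

The distance $H$ satisfies the triangle and data processing inequalities. For probability measures, $\mathrm{TV}\le H$ and $\mathrm{TV}^2\le D_{\rm KL}/2$ (Pinsker). We often use
$$(\sqrt a-\sqrt b)^2\le\frac{(a-b)^2}{a+b}\le2(\sqrt a-\sqrt b)^2. \tag{3}$$

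**Fact A.1 (Ville [19]).** A nonnegative supermartingale starting at $1$ ever reaches $1/\alpha$ with probability at most $\alpha$.

**Fact A.2.** Inequality (1) holds.

*Proof.* Let $\{\theta,m\}$ attain $h_\theta$. Consider the event of stopping by time $t$ with the decision that is correct under $\theta$. It has probability at least $1-2\alpha$ under $\theta$ and at most $\alpha$ under $m$. Le Cam's inequality $\int\min(p,q)\ge\frac12(\int\sqrt{pq})^2$ gives
$$3\alpha\ge\tfrac12(1-h_\theta^2/2)^{2t}\ge\tfrac12e^{-2th_\theta^2}.\qquad∎$$

**Fact A.3.** Suppose $X$ has independent coordinates $X_a$, and a label $y$ has probability $\omega>0$. Then
$$\sum_aD_{\rm KL}\big(\mathrm{Law}(X_a\mid y)\,\|\,\mathrm{Law}(X_a)\big)\le\log(1/\omega).$$

*Proof.* Relative entropy with respect to a product measure is superadditive, and the conditional law of $X$ has density at most $1/\omega$. ∎

## B Proof of Theorem 3.1: Upper Bounds

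For a partition $\mathcal A$, let $H_{\mathcal A}$ denote Hellinger distance after replacing each point by its cell. We use three lemmas, proved in Section B.1. The first is the dyadic quantization bound of [3, 4], in a form suitable for measures of mass less than one.

**Lemma B.1.** *Let $P,Q$ have mass at most one, and let $2\le k\le2J+1$. Some partition with at most $k$ cells satisfies*
$$H^2_{\mathcal A}(P,Q)\ge\frac{k-1}{16J}\big(H^2(P,Q)-2\cdot4^{-J}\big).$$

**Lemma B.2 (A random classifier).** *Let $\mu_0,\dots,\mu_L$ be measures of mass at most one on a finite alphabet, with pairwise squared Hellinger distances $H^2(e)\ge2^{-J}$, where $J\ge3$. For every $K\ge2$, some random partition with at most $K$ cells satisfies*
$$\mathbb E H^2_{\mathcal A}(e)\ge\frac{cH^2(e)}{\rho_\star(L,K,J)}\qquad(e\in\mathcal E_\star).$$

**Lemma B.3 (A fixed classifier).** *Let $\mathcal X$ be finite, the $P_\theta$ distinct, and $K\ge2M$. Call $r:\mathcal X\to[0,1]$ admissible if $H^2(rP_\theta,rP_m)\ge\frac12H^2(P_\theta,P_m)$ for all pairs. Suppose that for each admissible $r$, some random partition with at most $K$ cells satisfies*
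$$\mathbb EH^2_{\mathcal A}(rP_\theta,rP_m)\ge H^2(P_\theta,P_m)/\rho\qquad(\{\theta,m\}\in\mathcal E_\star).$$
*Then one classifier with $K$ labels satisfies $H_g^2(e)\ge H^2(e)/(896\rho)$ for all $e\in\mathcal E_\star$.*

**Reduction to a finite alphabet.** Apply Lemma B.1 to each pair with $J=\ell$ and $k=2\ell+1$, and take the common refinement. This finite partition retains at least $1/16$ of every $H^2(e)$. We may therefore work on a finite alphabet with $H^2(e)\ge2^{-\ell-4}$. From now on put $J=\ell+5$, so that $\rho_\star(L,K,J)\le2\rho_\star(L,K,\ell)$.

**The case $K\ge2M$.** For admissible $r$, the measures $rP_\theta$ satisfy the hypothesis of Lemma B.2. Lemma B.3 then gives both upper bounds.

It remains to treat detection for $M\le K<2M$. In this range $\rho_{\rm det}$ varies by at most a factor of two, so take $K=M$ and write $\rho=\rho_{\rm det}(L,M,\ell)$. Let $C_0$ be a sufficiently large absolute constant.

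The following notation is used here and in the proof of Lemma B.3. For a function $a$ on $\mathcal X$, put
$$\psi(x)=\big(\sqrt{P_\theta(x)}\big)_{\theta\in\mathcal L},\qquad \Sigma(a)=\sum_xa(x)\psi(x)\psi(x)^\top.$$
For a symmetric matrix $B$ and $e=\{\theta,m\}$, let $B[e]=B_{\theta\theta}+B_{mm}-2B_{\theta m}$. Then $\Sigma(a)[e]=H^2(aP_\theta,aP_m)$ for $a\ge0$. Given $A:\mathcal X\to[0,1]$, set
$$r=1-A,\qquad Y=\Sigma(\tfrac12-A).$$
Determinants and inverses of $Y$ are taken on the span of the $\psi(x)$, which has dimension at most $M$. If $Y\succeq0$, then $\Sigma(r)\succeq\frac12\Sigma(1)$, so $r$ is admissible.

When $Y$ is positive definite, define for $S\subseteq\mathcal X$
$$c_S=\operatorname{tr}\big(Y^{-1}\Sigma(\mathbf 1_S)\big),\qquad t_S=\frac1{1+2c_S}.$$
For $Z\succeq0$ with trace less than one, $\det(I-Z)\ge1-\operatorname{tr}Z$. Hence
$$Y-t_S\Sigma(\mathbf 1_S)\succ0,\qquad \det\big(Y-t_S\Sigma(\mathbf 1_S)\big)\ge\tfrac12\det Y. \tag{4}$$

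**The case $K=M$ and $L<C_0\ell$.** Here $\rho\ge L\ell/M\ge c(L+\ell)$, so a loss of $O(L+\ell)$ suffices. Let $\gamma_\theta(a)=(\sqrt{P_\theta a}-\sqrt{P_0a})^2$, where $P_\theta a=\int a\,dP_\theta$. Maximize
$$\det Y\cdot\prod_{\theta=1}^L\gamma_\theta(a_\theta)$$
over $a_1,\dots,a_L\ge0$ with $A=\sum_\theta a_\theta\le1$ and $Y\succeq0$. The maximum exists by compactness. It is positive, as small multiples of $\mathbf 1\{P_\theta>P_0\}$ show.

Scaling all $a_\theta$ down cannot increase the objective, so $\operatorname{tr}(Y^{-1}\Sigma(A))\le L$. Since $\Sigma(1)=2Y+2\Sigma(A)$, we get $\operatorname{tr}(Y^{-1}\Sigma(1))\le4M$.

Fix $\theta$. Lemma B.1, applied to $rP_0$ and $rP_\theta$, gives a partition with at most $2J+1$ cells such that
$$\sum_S\gamma_\theta(r\mathbf 1_S)\ge\frac{H^2(P_0,P_\theta)}{32},\qquad\sum_S\frac1{t_S}\le2J+1+8M.$$
Some cell therefore has $t_S\gamma_\theta(r\mathbf 1_S)\ge cH^2(P_0,P_\theta)/(L+\ell)$. By (4), replacing $a_\theta$ by $t_Sr\mathbf 1_S$ is feasible and at worst halves $\det Y$. Optimality gives $\gamma_\theta(a_\theta)\ge\frac12t_S\gamma_\theta(r\mathbf 1_S)$. The required classifier is $g(\theta\mid x)=a_\theta(x)$ for $\theta\ge1$, with $g(0\mid x)=r(x)$.

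**The case $K=M$ and $L\ge C_0\ell$.** Start with the classifier $g$ already obtained with $2M$ labels. We merge its labels so that most alternatives lose only a constant factor. Put $\kappa=\min_{\theta\ge1}H_g^2(\{0,\theta\})$. Since $\rho\le3L$, we have $\kappa\ge c2^{-\ell}/L$.

Call $y$ *light* if $\mathbf p_0[y]\le\kappa/(16M)$, and merge all light labels into one. Their total null mass is at most $\kappa/8$. Suppose they contribute at least half of $u=H_g^2(\{0,\theta\})$. Their total $\mathbf p_\theta$-mass is then at least $3u/8$. Since $(\sqrt q-\sqrt p)^2\ge q/2-p$, the merged label contributes at least $u/16$.

Sort the other labels into $O(\ell+\log L)$ dyadic classes of the form $\mathbf p_0[y]\in(p/2,p]$. Cut each class into blocks of eight, with at most one smaller block per class. Draw independent uniform variables $U_y\in[0,1]$. When the old label is $y$, output its block with probability $U_y$, and otherwise output a common extra label. In total this uses at most $M/4+O(\ell+\log L)\le M/2$ labels.

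Fix $\theta$ and a block. Put $d_y=\mathbf p_\theta[y]-\mathbf p_0[y]$ and $d=\max_y|d_y|$ over the block. By (3), the block's old and new contributions satisfy
$$\text{old}\le\frac{24d^2}{p+d},\qquad\text{new}\ge\frac{(\sum_yU_yd_y)^2}{32(p+d)}.$$
Conditioning on all variables except the one attaining $d$ shows that $|\sum_yU_yd_y|\ge d/32$ with probability at least $15/16$. By Markov's inequality, with probability at least $7/8$, the blocks where this holds carry at least half of the total old contribution of the blocks.

We can thus fix the $U_y$ so that all but $L'\le L/8$ alternatives lose only a constant factor. For the null and the remaining $L'$ alternatives, apply the case already proved, with $\lfloor M/2\rfloor\ge2(L'+1)$ labels. Its loss is $O(\rho)$. Finally, choose between the two classifiers by a fair coin, using disjoint label sets. The result has at most $M$ labels and loss $O(\rho)$ for every alternative. ∎

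### B.1 Proof of Auxiliary Lemmas

#### Proof of Lemma B.1

Let $p,q$ be densities and $u=(p-q)/(p+q)$. Consider the $2J$ sets $\{2^{-j}<\pm u\le2^{1-j}\}$ for $1\le j\le J$. On each such set $S$, (3) gives
$$\big(\sqrt{P(S)}-\sqrt{Q(S)}\big)^2\ge\tfrac12\,4^{-j}(P+Q)(S)\ge\tfrac18\int_S(\sqrt p-\sqrt q)^2.$$
The complement of their union contributes at most $2\cdot4^{-J}$ to $H^2(P,Q)$. Keep the best $k-1$ sets and merge everything else. ∎

#### Proof of Lemma B.2 for identification

**Step 1: One pair serves all pairs.** Let $w_e\ge0$ be weights, and let $d_e$ be a pseudometric on $\mathcal L$ for each pair $e$. We claim that
$$\max_e\sum_fw_f\,d_e(f)^2\ge\frac1L\sum_ew_e\,d_e(e)^2. \tag{5}$$

For $e=\{\theta,m\}$, let $b_e$ be the difference of the corresponding standard basis vectors. Set $\Lambda=\sum_ew_eb_eb_e^\top$ and $R_e=b_e^\top\Lambda^+b_e$. Then $\sum_ew_eR_e=\operatorname{rank}\Lambda\le L$, which is Foster's identity.

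If $w_e>0$, then $b_e$ lies in the range of $\Lambda$. With $\phi=d_e(\theta,\cdot)$, Cauchy–Schwarz and the triangle inequality give
$$d_e(e)^2=(b_e^\top\phi)^2\le R_e\,\phi^\top\Lambda\phi\le R_e\sum_fw_fd_e(f)^2.$$
Multiplying by $w_e$ and summing proves (5).

**Step 2: Growing a tree.** Fix weights $w$, and put
$$F(\mathcal A)=\sum_ew_eH^2_{\mathcal A}(e),\qquad F^*=\sum_ew_eH^2(e).$$
For a cell $S$, let $\mu_\theta^S$ be the conditional law, chosen arbitrarily if $\mu_\theta(S)=0$. Expanding the squares shows that refining $S$ by a partition $\mathcal B$ increases $H^2_{\mathcal A}(\{\theta,m\})$ by exactly
$$\sqrt{\mu_\theta(S)\mu_m(S)}\;H^2_{\mathcal B}(\mu_\theta^S,\mu_m^S). \tag{6}$$

Let $k=\min(K,2J+1)$ and $\eta=(k-1)/(16J)$. In each cell $S$, Lemma B.1 supplies a partition $\mathcal B_e$ with at most $k$ cells for each pair $e$ of conditional laws. Apply (5) to the pseudometrics $H_{\mathcal B_e}$, with weights $w_{\{\theta,m\}}\sqrt{\mu_\theta(S)\mu_m(S)}$. Refine $S$ by the partition that attains the maximum.

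Now sum over cells. Identity (6) also applies to the partition into points, and $\sum_S\sqrt{\mu_\theta(S)\mu_m(S)}\le1$. The increase in $F$ is therefore at least
$$\frac\eta L\Big(F^*-F(\mathcal A)-2\cdot4^{-J}\sum_ew_e\Big)\ge\frac\eta L\Big(\frac{F^*}2-F(\mathcal A)\Big).$$

Start from the trivial partition and repeat $s=\lfloor\log K/\log k\rfloor$ times. The result has at most $K$ cells and
$$F\ge\frac{F^*}{2}\big(1-(1-\eta/L)^s\big)\ge\frac{F^*}4\min\{1,s\eta/L\}.$$
If $K\le2J+1$, then $s\eta\ge cK/J$. Otherwise $s\eta\ge c\log K/\log J$. In both cases $F\ge cF^*/\rho_{\rm id}$.

This holds for all weights. The minimax theorem, applied to the finite matrix with entries $H^2_{\mathcal A}(e)/H^2(e)$, gives the required random partition. ∎

#### Proof of Lemma B.2 for detection

If $K<128J$, choose $\theta\ge1$ uniformly and apply Lemma B.1 to $(\mu_0,\mu_\theta)$ with $k=\min(K,2J+1)$. Each alternative retains an expected fraction at least $cK/(LJ)\ge c/\rho_{\rm det}$.

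Otherwise let $b=\min\{L,\lfloor\frac17\log_2(K/J)\rfloor\}\ge1$. It suffices to find, for every set $I$ of $b$ alternatives, a partition with at most $J2^{7b}$ cells that retains $1/8$ for each $\theta\in I$. Choosing $I$ uniformly then retains $b/(8L)\ge c/\rho_{\rm det}$ in expectation.

Let $U_\theta=\{x:\mu_\theta(x)>4\mu_0(x)\}$. Where $x\notin U_\theta$ and $\mu_0(x)>0$, set
$$z_\theta(x)=\frac{\sqrt{\mu_\theta(x)/\mu_0(x)}-1}{H(\mu_0,\mu_\theta)},$$
and set $z_\theta=0$ elsewhere. Then $|z_\theta|\le2^{J/2}$ and $\int z_\theta^2\,d\mu_0\le1$.

Let $R(x)$ be the smallest member of $\{1,2,4,\dots\}$ with $R^2\ge\frac1b\sum_{\theta\in I}z_\theta^2$. It takes at most $J$ values, and $\int R^2d\mu_0\le5$. Let $k_\theta$ be $4z_\theta/R$ rounded toward zero. Since $\sum_\theta|k_\theta|\le4b$, the vector $(k_\theta)$ takes at most $2^b\binom{5b}{b}\le2^{6b}$ values. Partition $\mathcal X$ according to $R$, the vector $(k_\theta)$, and membership in each $U_\theta$.

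Fix $\theta\in I$. A cell $S\subseteq U_\theta$ contributes at least $\mu_\theta(S)/4$, which is at least a quarter of its original contribution. On a cell with $k_\theta\ne0$, the function $\sqrt{\mu_\theta/\mu_0}-1$ has constant sign and varies in magnitude by at most a factor of two. Such a cell also retains a quarter.

On all remaining cells $|z_\theta|<R/4$, so together they originally carried at most $5/16$ of $H^2(\mu_0,\mu_\theta)$. The retained fraction is at least $11/64>1/8$. ∎

#### Proof of Lemma B.3

For $a:\mathcal X\to[0,1]$, let $v(a)=(\sqrt{P_\theta a})_{\theta\in\mathcal L}$. Let $V$ be the span of all these vectors.

A *configuration* consists of functions $a_1,\dots,a_{K-1}\ge0$ with $A=\sum_ka_k\le1$, a matrix $B\succeq0$, and a number $\beta\ge0$. Writing $v_k=v(a_k)$, we require
$$G:=\sum_kv_kv_k^\top-B\succeq0,\qquad Y\succeq0,\qquad B[e]\ge\frac{\beta H^2(e)}{\rho}\quad(e\in\mathcal E_\star).$$
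The classifier with label probabilities $a_1,\dots,a_{K-1},r$ then has $H_g^2(e)\ge B[e]$. It is therefore enough to find a configuration with $\beta>1/896$.

Maximize
$$\Phi=\det G\cdot\det Y\cdot e^{56K\beta},$$
where determinants and inverses of $G$ are taken on $V$. The set of configurations is compact. The maximum is positive: take $B=0$, $\beta=0$, and small functions $a_k$ whose vectors span $V$.

Suppose that $\beta\le1/896$ at a maximizer, so that $56K\beta\le K/16$. We differentiate $\log\Phi$ along three feasible directions.

**(i) Scale $(B,\beta)$ down.** This gives $\operatorname{tr}(G^{-1}B)\le56K\beta$. Since $K\ge2M\ge4$,
$$\sum_kv_k^\top G^{-1}v_k\le M+K/16\le\tfrac34(K-1).$$
Fix an index $k$ with $v_k^\top G^{-1}v_k\le3/4$.

**(ii) Scale all functions, $B$ and $\beta$ down together.** This gives $\operatorname{tr}(Y^{-1}\Sigma(A))\le M+K/16$. Using $\Sigma(1)=2Y+2\Sigma(A)$, we obtain $\operatorname{tr}(Y^{-1}\Sigma(1))\le3K$.

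**(iii) Increase $(B,\beta)$.** Since $r$ is admissible, the hypothesis supplies a random partition $\mathcal A$. Put
$$u_S=v(r\mathbf 1_S),\qquad Z=\mathbb E\sum_{S\in\mathcal A}u_Su_S^\top.$$
Then $Z[e]\ge H^2(e)/\rho$ on $\mathcal E_\star$, and the range of $Z$ lies in $V$. Thus $(B+tZ,\beta+t)$ is feasible for small $t>0$. Optimality gives $\operatorname{tr}(G^{-1}Z)\ge56K$.

By (ii) and (iii),
$$\mathbb E\sum_{S\in\mathcal A}u_S^\top G^{-1}u_S\ge56K,\qquad\mathbb E\sum_{S\in\mathcal A}\frac1{t_S}\le7K.$$
Some set $S$ therefore satisfies $t_Su_S^\top G^{-1}u_S\ge8$.

Replace $a_k$ by $t_Sr\mathbf 1_S$. The functions still sum to at most one. Removing $v_kv_k^\top$ leaves $G$ positive definite, multiplies its determinant by at least $1/4$, and only increases its inverse. Adding $t_Su_Su_S^\top$ then multiplies the determinant by at least $9$. By (4), the new $Y$ is positive definite, with at least half its former determinant.

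The new configuration has objective at least $\frac98\Phi$, a contradiction. ∎

## C Proof of Theorem 3.1: Lower Bounds

Data processing gives $R_\star\ge1$. In the first two constructions, put $J=\lfloor\ell/4\rfloor\ge4$ and $\delta_j=2^{j-J-1}$ for $1\le j\le J$. Both constructions apply to every $K\ge2$. Labels that have probability zero under every class are ignored.

### C.1 Detection

An observation is $(j,s)\in\{0,\dots,J\}\times\{\pm1\}^L$. Under $P_0$, each $j\ge1$ has probability $4^{-j}$, the remaining mass is on $j=0$, and $s$ is uniform and independent of $j$. With $\delta_0=0$, let
$$\frac{dP_\theta}{dP_0}=1+\delta_js_\theta.$$
Put $u=\sum_j4^{-j}\delta_j^2=J4^{-J-1}$. Direct calculation gives $H^2(P_0,P_\theta)\ge u/5$, and $H^2(P_\theta,P_m)\ge u/3$ for distinct alternatives. Hence the tuple lies in $\mathcal P_\ell$.

Fix a classifier and a label $y$. Let $\omega_j=\mathbb E_s\,g(y\mid j,s)$ and $m_j=\mathbb E_s[g(y\mid j,s)s]\in\mathbb R^L$. Fact A.3 and Pinsker's inequality give
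$$\|m_j\|_2\le\omega_j\sqrt{2\log(1/\omega_j)}.$$

Put $\omega=\max_{j\ge1}\omega_j$. If $\omega=0$, the label contributes nothing. Otherwise let $t_j=\omega_j/\omega$ and $D^2=\sum_{j\ge1}4^{-j}t_j$. Since $1+\log(1/t)\le2t^{-1/2}$ on $(0,1]$,
$$\|m_j\|_2\le2\omega\sqrt{\log(e/\omega)}\;t_j^{3/4}.$$
Also $t_j\le\min(1,4^jD^2)$. Summing two geometric series gives
$$\sum_j2^{-j}t_j^{3/4}\le D\sum_j\min\{(2^jD)^{-1},(2^jD)^{1/2}\}\le6D.$$

The vector $(\mathbf p_\theta[y]-\mathbf p_0[y])_{\theta\ge1}$ equals $2^{-J-1}\sum_{j\ge1}2^{-j}m_j$, while $\mathbf p_0[y]\ge\omega D^2$. Consequently,
$$\sum_{\theta\ge1}\frac{(\mathbf p_\theta[y]-\mathbf p_0[y])^2}{\mathbf p_0[y]}\le144\cdot4^{-J-1}\,\omega\log(e/\omega).$$

The values of $\omega$ over the $K$ labels sum to at most $J$. The function $\varphi(\omega)=\omega\log(e/\omega)$ is increasing and concave on $[0,1]$. Its sum over labels is therefore at most $K\varphi(\min\{1,J/K\})\le2J\log(1+K/J)$. By (3),
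$$\sum_{\theta\ge1}H_g^2(\{0,\theta\})\le288\,u\log(1+K/J). \tag{7}$$
Some alternative thus loses a factor at least $cL/\log(1+K/\ell)$. ∎

### C.2 Identification

On $\{0,\pm1,\dots,\pm J\}$, define $\nu(0)=1/2$ and $\nu(\pm j)=1/(4J)$. For $\sigma=\pm1$, let
$$Q_\sigma(\pm j)=\tfrac12J^{-3}4^{-j}(1\pm\sigma\delta_j),$$
and put the remaining mass $q_0>0.99$ at $0$.

Let $n=\lfloor M/2\rfloor$. For $a\le n$, let $P_{a,\sigma}$ be the product of $n$ coordinates, with law $Q_\sigma$ in coordinate $a$ and $\nu$ elsewhere. If $M$ is odd, add $\nu^{\otimes n}$ as the last class.

Put $u=J^{-2}4^{-J-1}\ge2^{-\ell}$. By (3), each pair $e_a=\{(a,+),(a,-)\}$ has $u\le H^2(e_a)\le2u$. Every other pair has total variation at least $0.49$. The tuple therefore lies in $\mathcal P_\ell$, and the $e_a$ are its closest pairs.

Fix a classifier and a label $y$. Under $\nu^{\otimes n}$, let $\omega$ be the probability of $y$, and let $\xi_a$ be the conditional law of coordinate $a$ given $y$. With $D_a=D_{\rm KL}(\xi_a\|\nu)$, Fact A.3 gives $\sum_aD_a\le\log(1/\omega)$.

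For fixed $a$, write $d_j=\xi_a(j)-\xi_a(-j)$ and $s_j=\xi_a(j)+\xi_a(-j)$. The probability of $y$ under $P_{a,\sigma}$ is $\omega\sum_z\xi_a(z)Q_\sigma(z)/\nu(z)$. By (3), its contribution to $H_g^2(e_a)$ is at most $4u\omega\phi_a$, where
$$\phi_a=\frac{(\sum_j2^{-j}d_j)^2}{J^2q_0\,\xi_a(0)+\sum_j4^{-j}s_j}.$$

Let $T=\{a:\xi_a(0)<1/J\}$. For $a\notin T$, the denominator is at least $J/2$, and the numerator is at most $\mathrm{TV}(\xi_a,\nu)^2\le D_a/2$. Hence
$$\phi_a\le D_a/J\qquad(a\notin T). \tag{8}$$

For $a\in T$, Pinsker's inequality gives $D_a\ge1/8$, so $|T|\le8\log(1/\omega)$. Let $s_a^*=\max_js_j$, attained at $j_a$. Since
$$\Big(\sum_j2^{-j}s_j\Big)^2\le2\sum_j2^{-j}s_j\sum_{i\ge j}2^{-i}s_a^*\le4s_a^*\sum_j4^{-j}s_j,$$
we have
$$\phi_a\le4s_a^*\qquad(a\in T). \tag{9}$$
We use these inequalities in two ways.

**A bound in terms of $\log K$.** The set $\{\pm j_a\}$ has $\nu$-mass $1/(2J)$, so data processing gives $D_a\ge s_a^*\log(2J)-\log2$. For $a\in T$, it follows that $s_a^*\le7D_a/\log J$. Together with (8) and (9), this yields $\phi_a\le28D_a/\log J$ for every $a$. Thus
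$$\omega\sum_a\phi_a\le\frac{28\,\omega\log(1/\omega)}{\log J}.$$
The right side sums over labels to at most $28\log K/\log J$.

**A bound in terms of $K$.** We have
$$\omega\sum_{a\in T}s_a^*=\mathbb E_{\nu^{\otimes n}}\Big[g(y\mid X)\sum_{a\in T}\mathbf 1\{|X_a|=j_a\}\Big].$$
The event that no coordinate in $T$ is zero contributes at most $|T|\,2^{1-|T|}/(2J)\le1/(2J)$. Its complement contributes at most
$$|T|\sum_{a\in T}\omega\,\xi_a(0)\le\frac{64\,\omega\log^2(1/\omega)}J\le\frac{35}J.$$
By (8) and (9), each label has $\omega\sum_a\phi_a\le143/J$.

Combining the two bounds,
$$\sum_{a=1}^nH_g^2(e_a)\le4u\min\Big\{\frac{28\log K}{\log J},\frac{143K}{J}\Big\}. \tag{10}$$
Since $n\ge L/2$, some $e_a$ loses a factor at least $cL\max\{\log\ell/\log K,\ \ell/K\}$. ∎

### C.3 Too few labels

Let $K\le L$, and define $\gamma$ by $\gamma^L=6\cdot2^{-\ell}$. If $L\sqrt{2\gamma}\ge1/2$, the claimed lower bound is at most one for small $c$. Assume otherwise.

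On $\{0,\dots,L\}$, let $P_0(x)=q_x$, where $q_x=\gamma^x$ for $x\ge1$ and $q_0>1/2$ is the remainder. Obtain $P_\theta$ from $P_0$ by moving mass $\sqrt{q_\theta q_L}$ from $0$ to $\theta$. By (3), all pairs have $H^2\ge q_L/6=2^{-\ell}$.

Assign each label $y$ to a point $o$ maximizing $\sqrt{q_o}\,g(y\mid o)$. Some point $x$ is assigned no label. Consider
$$\Psi_x=\sum_y\frac{q_x\,g(y\mid x)^2}{\mathbf p_0[y]}.$$
If $y$ is assigned to $o$ and $q_x>q_o$, its term is at most $g(y\mid x)\le\sqrt{q_o/q_x}$. If $q_x<q_o$, its term is at most $q_xg(y\mid x)/(q_og(y\mid o))\le\sqrt{q_x/q_o}$. Hence $\Psi_x\le L\sqrt{2\gamma}<1/2$.

On the other hand, $q_0\le\Psi_0\le1$, where the first inequality is Cauchy–Schwarz. So $x\ne0$, and
$$H_g^2(\{0,x\})\le q_xq_L\sum_y\frac{(g(y\mid x)-g(y\mid0))^2}{\mathbf p_0[y]}\le q_L\Big(\Psi_x+\frac{q_x}{q_0}\Psi_0\Big)\le2Lq_L\sqrt{2\gamma}.$$
The loss is at least $1/(12L\sqrt{2\gamma})\ge c\,2^{\ell/(2L)}/L$. ∎

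## D Proofs of Corollary 3.2 and Proposition 4.1

For label distributions $p,q$, let $f=(q-p)/(q+p)$ and $v=\sum f^2(p+q)$. Then $v\ge H^2(p,q)$, $\mathbb E_pf=-v/2$ and $\mathbb E_pf^2\le v$.

Suppose a distribution $p'$ satisfies $H(p',p)\le H(p,q)/10$. Since $|f|\le1$, we have $\|f\sqrt{p'}\|_2\le1.1\sqrt v$. Cauchy–Schwarz then gives $|\mathbb E_{p'}f-\mathbb E_pf|\le0.21v$. Using $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E_{p'}e^{f/10}\le1-0.029v+0.0121v\le e^{-H^2(p,q)/100}. \tag{11}$$

**Level.** By (11), $W^{\theta m}$ is a nonnegative supermartingale under class $m$. An error requires one of $L$ such processes to reach $L/\alpha$. Fact A.1 bounds the probability of this by $\alpha$.

**Stopping time.** We have $1/W_t^{\theta m}=W_t^{m\theta}$. Markov's inequality and (11) give
$$\mathbb P_\theta\big(W_t^{\theta m}<L/\alpha\big)\le\frac L\alpha\,e^{-tH_g^2(\{\theta,m\})/100}.$$
Sum over the relevant $m$ and use the classifier of Theorem 3.1. This proves Corollary 3.2.

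**Offline data and mismatch.** The empirical distribution of $N$ samples on $d$ points satisfies $H^2(\hat P,P)\le C(d+\log(1/\delta))/N$ with probability at least $1-\delta$ [17]. After a union bound, we may assume $H(\hat P_\theta,P_\theta)\le c_1h/\sqrt{\rho_\star}$ for every $\theta$, with $c_1$ a sufficiently small absolute constant.

The empirical tuple then lies in $\mathcal P_{\ell+2}$. Theorem 3.1 gives a classifier with
$$H(\hat{\mathbf p}_\theta,\hat{\mathbf p}_m)\ge cH(P_\theta,P_m)/\sqrt{\rho_\star}$$
on relevant pairs. Under class $\theta$ and mismatch at most $c_1h/\sqrt{\rho_\star}$, data processing places each conditional label law within $2c_1h/\sqrt{\rho_\star}$ of $\hat{\mathbf p}_\theta$. Thus (11) applies conditionally at every step, and the preceding proof goes through. ∎

## E Proof of Theorem 3.4

**Achievability.** Suppose scores $f_m$ have pointwise average $\bar f$ and satisfy $f_m-\bar f\ge-b$. Then
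$$g(m\mid x)=\frac1M\Big(1+\frac{f_m(x)-\bar f(x)}b\Big)$$
is a classifier, and $\mathbf p_\theta[\theta]-\mathbf p_\theta[m]=P_\theta(f_\theta-f_m)/(Mb)$. We use two proper scores, obtained as supporting functionals of convex functions in the manner of Savage [18]. Let $\mu=\frac1M\sum_mP_m$ and $u_m=dP_m/d\mu$.

For the first score, put $A_{mk}=\{u_m>u_k\}$ and $f_m=\sum_{k\ne m}(\mathbf 1_{A_{mk}}-P_k(A_{mk}))$. Then
$$P_\theta f_\theta=\sum_k\mathrm{TV}(P_\theta,P_k),\qquad P_\theta f_m\le\sum_{k\ne m}\mathrm{TV}(P_\theta,P_k).$$
The difference is at least $\epsilon$, and we may take $b=2L$. The margin is at least $\epsilon/(2M^2)$.

For the second score, put $f_m=\log(1+u_m)+\int\log(1+u_m)\,d\mu\ge0$. Jensen's inequality gives $\bar f\le2\log2$, so we may take $b=2$. By Pinsker's inequality,
$$P_\theta(f_\theta-f_m)=2D_{\rm KL}\Big(\frac{\mu+P_\theta}2\,\Big\|\,\frac{\mu+P_m}2\Big)\ge\epsilon^2.$$
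The margin is at least $\epsilon^2/(2M)$.

**Converse.** Let $s=\min\{M,\lfloor1/(4\epsilon)\rfloor\}\ge2$. Arrange the classes in rows of length $s$, with at most one incomplete row. There are at least $M/(2s)$ complete rows. Give class $i$ of row $a$ the density $1+2\epsilon i\,x_a$ with respect to the uniform law on $\{\pm1\}^{\lceil M/s\rceil}$. All pairwise total variation distances are at least $\epsilon$.

Suppose $g$ has margin $\Delta>0$. Put $B_{a,i}=\mathbb E[g((a,i)\mid X)X_a]$ for uniform $X$, so that $\sum_{a,i}|B_{a,i}|\le1$. Adding the two margin inequalities for neighbors in a row gives
$$B_{a,i+1}-B_{a,i}\ge\Delta/\epsilon.$$
Pairing $i$ with $s+1-i$ shows that each complete row contributes at least
$$\lfloor s^2/4\rfloor\,\frac\Delta\epsilon\ge\frac{2s^2\Delta}{9\epsilon}$$
to $\sum_{a,i}|B_{a,i}|$. Therefore $\Delta\le9\epsilon/(Ms)$. Since $1/s\le\max\{1/M,8\epsilon\}$, the upper bound follows. ∎
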